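\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Separating the resonance components\\ in RADWT dictionaries at linear sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Resonance-based decomposition writes a signal as a transient plus an oscillation,
sparse in two Rational-Dilation Wavelet Transform (RADWT) frames with low and high
Q-factor. The two frames are highly coherent, and the usual guarantees do not say
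whether the components can be recovered. We prove that they can, even when the number
of active atoms is proportional to the sample size. The main result is a local
uncertainty principle that needs neither incoherence nor separation of the atoms. It
shows that every decomposition with at most a fixed fraction of active atoms is unique,
and that the instability is at most exponential in the size of the local cluster, which
is sharp. For random supports of small constant density and arbitrary coefficients, we
give a polynomial-time estimator that attains the minimax rate for each component of
the multichannel model. In the same setting the group lasso can have an error of order
one per sample for every tuning parameter, even without noise.
\end{abstract}

{\bf Keywords} RADWT, morphological component analysis, uncertainty principle, multichannel

2020 MSC: 62G08 \quad 42C15 \quad 94A12

\section{Introduction}

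This paper concerns the recovery of the two summands of a signal made of short
transients and sustained oscillations. Selesnick \cite{Sel} proposed to represent them
in two RADWT frames \cite{BS} with different Q-factors and to separate them by $\ell_1$
minimization. The idea is used, for instance, to distinguish K-complexes from spindles
in sleep EEG \cite{Laj}. De Canditiis and De Feis \cite{DD} gave it a multichannel
statistical form, in which the transient is common to $K$ channels and the oscillations
share their support. They proved an oracle inequality for the group lasso under a
compatibility condition, which they did not verify for these frames. They observed that
their estimator can fit the sum well while confusing the summands, and they left
component-specific results to future work.

The difficulty is that the frames overlap strongly. For the pair used in \cite{DD} the
mutual coherence exceeds $1/2$, so the classical uniqueness bound \cite{DE} covers a
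single atom. If events occur at a positive rate, a long recording contains clusters of
arbitrarily many overlapping atoms. We show that some of these clusters make the
compatibility constant exactly zero. It is therefore not clear that the components are
even identifiable.

We prove that they are, for every support of size up to a constant times the sample
size $n$. What separates them is that the frequency responses of the two frames are
analytic except at different points. A gap between the Q-factors is not needed. More
precisely, a coefficient can be recovered with noise amplification $e^{O(r)}$, where $r$
is the radius beyond which the neighbourhood of its atom is sparse. For random supports
this radius has an exponential tail. This leads to a polynomial-time estimator whose
error for each component has the same order as in an orthonormal basis.

Section \ref{sec:model} sets out the model. Section \ref{sec:inference} defines the
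estimator and discusses earlier work. Section \ref{sec:theory} states the main results
for a general class of filter banks. Section \ref{sec:examples} shows that the class
contains the RADWT pairs and gives lower bounds. The proofs are in the Appendix.

\section{The data model}\label{sec:model}

As in \cite{DD}, we observe $K$ vectors in $\R^n$,
\begin{equation}\label{eq:model}
y^{(k)}=c+u^{(k)}+\varepsilon^{(k)},\qquad c=\Psi\alpha,\qquad u^{(k)}=\Phi\beta^{(k)},
\qquad k=1,\dots,K,
\end{equation}
where the $\varepsilon^{(k)}\sim N(0,\sigma^2I)$ are independent. The aim is to estimate
$c$ and the $u^{(k)}$ separately.

The columns (atoms) of $D=[\Psi\ \Phi]\in\R^{n\times d}$ are translates of $M$ fixed
filters with bounded real frequency responses $h_1,\dots,h_M$ on $[0,\pi]$. Atom $j$ has
a band $m_j\in\{1,\dots,M\}$ and a position $\tau_j$ on the circle $\R/n\Z$, and
\begin{equation}\label{eq:atom}
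D_{tj}=\frac{\nu_j}{n}\sum_{\omega\in\frac{2\pi}{n}\Z\cap(-\pi,\pi]}
h_{m_j}(|\omega|)\cos\big(\omega(t-\tau_j)\big),\qquad t\in\Z/n\Z .
\end{equation}
The factor $\nu_j>0$ gives the column norm one. Positions in the same band are at least
$1$ apart, so $d\le Mn$. Atoms of different bands may have the same position.

The RADWT with integer parameters $(p,q,s)$, where $1-1/s<p/q<1$, and depth $J\ge1$ has
the following form \cite{BS}. Put $\omega_-=(1-1/s)\pi$, $\omega_+=p\pi/q$ and
\[
\zeta(x)=\tfrac12(1+\cos x)\sqrt{2-\cos x},\qquad \zeta_c(x)=\zeta(\pi-x),
\]
so that $\zeta^2+\zeta_c^2=1$. The pair $(H(\omega),G(\omega))$ equals $(1,0)$ below
$\omega_-$ and $(0,1)$ above $\omega_+$. In between it equals $(\zeta(x),\zeta_c(x))$,
with $x=\pi(\omega-\omega_-)/(\omega_+-\omega_-)$. Let $H_\ell(\omega)=H((q/p)^\ell\omega)$
and define $G_\ell$ likewise. The $J+1$ responses are
\begin{equation}\label{eq:radwt}
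G_\ell H_{\ell-1}\cdots H_0\quad(0\le\ell<J),\qquad H_{J-1}\cdots H_0,
\end{equation}
and their positions form grids of steps $s(q/p)^\ell$ and $(q/p)^J$. We call the positive
numbers $(p/q)^\ell\omega_\pm$, $0\le\ell<J$, the \emph{knots} of the transform. The
matrices $\Psi$ and $\Phi$ come from two such transforms, with low and high Q-factor.

Let $Y$ and $E$ be the $n\times K$ matrices with columns $y^{(k)}$ and
$\varepsilon^{(k)}$. Let $\theta$ be the $d\times K$ matrix whose $k$-th column stacks
$\alpha$ and $\beta^{(k)}$. Then $Y=D\theta+E$. The support $S$ is the set of nonzero
rows of $\theta$. Some results hold for every $S$, and others use the following
hypothesis.
\begin{itemize}
\item[(H$_\rho$)] The support is random and $\PP(T\subseteq S)\le\rho^{|T|}$ for every
set $T$ of atoms.
\end{itemize}
This holds if the atoms are active independently with probability $\rho$. The nonzero
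coefficients are arbitrary and may depend on $S$. In particular, the two components are
allowed to overlap and to cancel.

\section{Inference}\label{sec:inference}

Write $\br t=1+\operatorname{dist}(t,n\Z)$, and $|\cdot|$ for the Euclidean norm of a
row. Let $\rho_0,c_0,r_0$ be the constants of Theorem \ref{th:up} below. For matrices
$V$ and $Z$ with $n$ and $d$ rows, put
\[
\mathcal Q_{j,r}(V,Z)=e^{r}\sum_t\frac{|V_t|^2}{\br{t-\tau_j}^{6}}
+e^{-c_0r}\sum_l\frac{|Z_l|^2}{\br{\tau_l-\tau_j}^{6}} .
\]
Let $N_{j,r}(Z)$ be the number of nonzero rows $Z_l$ whose position is at distance less
than $r$ from $\tau_j$. Given a current estimate $\tilde\theta$, the \emph{local fit} at
atom $j$ and radius $r$ is the $j$-th row of a solution of
\begin{equation}\label{eq:fit}
\min_x\ \mathcal Q_{j,r}(Y-Dx,\;x-\tilde\theta)\quad\text{subject to}\quad
N_{j,r}(x)\le\rho_0r .
\end{equation}
Sparsity is imposed only near $\tau_j$. Once the local support is chosen, this is a
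ridge regression.

\subsection{Algorithm}

The inputs are a noise scale $\lambda>0$, an integer $R\in[r_0,n/2]$ and a bound
$A\ge\max_j|\theta_j|$. Put $\eta_i=5e^{r_0/2}e^{i}\lambda$, and let $i_0\ge0$ be the
least integer with $\eta_{i_0}\ge A$.
\begin{enumerate}
\item Start from $\theta^{(i_0)}=0$.
\item For $i=i_0-1,\dots,0$ and each $j$, compute the local fit at radius
$\min(r_0+i,R)$ with $\tilde\theta=\theta^{(i+1)}$. If it is within $4\eta_i$ of
$\theta^{(i+1)}_j$, call it $\theta^{(i)}_j$. Otherwise put
$\theta^{(i)}_j=\theta^{(i+1)}_j$.
\item Return $\hat\theta_j=\theta^{(0)}_j\,\one\{|\theta^{(0)}_j|>\eta_0\}$.
\end{enumerate}
The radius and the permitted move shrink together. An atom in a large cluster is
therefore fitted early, and the later steps, whose radius is too small for it, cannot
move it far.

To estimate the oscillations we run the algorithm on $Y$ and put
$\hat u^{(k)}=\Phi\hat\beta^{(k)}$. To estimate the transient we run it on the single
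column $\bar y=K^{-1}\sum_ky^{(k)}$ and put $\hat c=\Psi\hat\alpha$.

At most $2Mr$ atoms lie at distance less than $r$ from a point. Hence \eqref{eq:fit}
involves at most $(2eM/\rho_0)^{\rho_0r}$ local supports, which is at most $e^r$ for our
choice of $\rho_0$. A run solves at most $i_0de^R$ ridge regressions. The amplitude $A$
enters the cost only through its logarithm, and it does not enter the error bounds.

\subsection{Connections with literature}

Deterministic guarantees for separation in two dictionaries rest on small coherence
\cite{DE,KDB}, or on small cluster coherence in an asymptotic regime \cite{DK}. The
closest framework to ours is the convolutional model of Papyan, Sulam and Elad
\cite{PSE}, who introduced local sparsity and local processing. They allow linear
global sparsity provided that every stripe contains fewer than $(1+1/\mu)/2$ active
atoms, where $\mu$ is the coherence. For the frames of \cite{DD} this bound is less than
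two. Conditioning results for random supports require $\mu=O(1/\log d)$ \cite{Tro}.
Schnass \cite{Sch} treats coherent dictionaries, with a sampling model that rejects
coherent pairs and with $O(n/\log d)$ atoms. Separation at linear sparsity is known for
generic matrices \cite{Sto}. In super-resolution with several kernels, the results of
\cite{LC,CT} assume separated sources, together with random kernels or kernels of
different scales. Examples where the lasso predicts poorly for every tuning parameter
are given in \cite{DHL}.

For a single ideal band-pass filter, bounds of the kind proved here follow from the
Tur\'an--Nazarov inequality \cite{Naz}, and Donoho \cite{Don} proved stability under a
density condition. These results concern exact exponential sums. Here the spectrum is a
combination of several such sums with non-constant analytic coefficients, and
approximating the coefficients by trigonometric polynomials destroys the sparsity.

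Our proof instead multiplies the signal by a weight adapted to the support. Its
ingredients are classical: multipliers in the spirit of Beurling and Malliavin
\cite{BM}, analytic functions that peak on a small set (see \cite{HJ}), and the angle
between past and future \cite{HS}. Bourgain and Dyatlov \cite{BD} also use adapted
multipliers to prove an uncertainty principle on thin sets. The acceptance rule in
Step 2 is a variant of Lepski's method \cite{Lep}.

\section{Theoretical properties}\label{sec:theory}

{\bf Notations:} Constants, including those written $C$, depend only on the filters
$h_1,\dots,h_M$, and $n$ exceeds such a constant. The \emph{cluster radius} $r(j)$ is
the least integer $r\ge r_0$ such that $N_{j,r'}(\theta)\le\rho_0r'$ for all integers
$r'\in[r,n/2]$.

\medskip\noindent{\bf Assumptions:}
\begin{itemize}
\item[(B1)] Finitely many points divide $(0,\pi)$ into open intervals $I_a$, called
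cells. On $I_a$ each $h_m$ coincides with a function $h_{am}$ that is bounded and
holomorphic in a strip $|\im\omega|<2b$.
\item[(B2)] The matrix $\mathbf H(\omega)=(h_{am}(\omega))_{a,m}$ has rank $M$ for at
least one $\omega$ in the strip.
\end{itemize}
These assumptions involve neither the positions nor the inner products of the atoms.
They imply that the $\nu_j$ are bounded above and below. The large sieve inequality then
gives $\|D\|_{\rm op}\le C$.

\begin{theorem}[Local uncertainty principle]\label{th:up}
Under (B1)--(B2) there are $\rho_0,c_0>0$ and an integer $r_0$ with the following
property. If $r_0\le r\le n/2$, $\delta\in\R^{d\times K}$ and
$N_{j,r}(\delta)\le2\rho_0r$, then
\begin{equation}\label{eq:up}
|\delta_j|^2\le\mathcal Q_{j,r}(D\delta,\delta).
\end{equation}
\end{theorem}

The theorem remains true if $\rho_0$ is decreased or $r_0$ is increased. We may thus
assume that $(2eM/\rho_0)^{\rho_0}\le e$, $\rho_0r_0\ge2$ and $e^{c_0r_0}\ge10^5M$. Since
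$\sum_j\br{t-\tau_j}^{-2}\le4M$ for every $t$, summing \eqref{eq:up} over $j$ with
$r=\max(r_0,\lceil\|\delta\|_0/(2\rho_0)\rceil)$ gives the following.

\begin{corollary}[Identifiability]\label{cor}
If $\delta\in\R^d$ has $s_0\le\rho_0n/2$ nonzero entries, then
$\|\delta\|_2\le e^{Cs_0}\|D\delta\|_2$. In particular, a signal has at most one
decomposition $\Psi\alpha+\Phi\beta$ with $\|\alpha\|_0+\|\beta\|_0\le\rho_0n/4$.
\end{corollary}

The next result is an oracle inequality in which the cluster radii take the place of the
compatibility constant. It holds for every support and every realization of the noise.

\begin{theorem}\label{th:oracle}
Assume (B1)--(B2) and $\max_jr(j)\le R$. Then
\[
\sum_j|\hat\theta_j-\theta_j|^2\le C\lambda^2\Big(|S|+\sum_{j:\,r(j)>r_0}e^{2r(j)}\Big)
+\frac C{\lambda^2}\sum_t|E_t|^4\,\one\{|E_t|>\lambda\}.
\]
If $E=0$, then also $\max_j|\hat\theta_j-\theta_j|\le C\lambda e^R$.
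\end{theorem}

For random supports we take $R=\max(r_0,\lceil\log(2Mn)\rceil)$. We use
$\lambda=\sigma(\sqrt K+2\sqrt{\log(1/\rho)})$ for the run on $Y$, and
$\lambda=\sigma(1+2\sqrt{\log(1/\rho)})/\sqrt K$ for the run on $\bar y$.

\begin{theorem}[Component-wise rates]\label{th:rates}
Assume (B1)--(B2). There is a constant $\rho_1\in(0,1/4]$ such that, under (H$_\rho$)
with $\rho\le\rho_1$, the event $\mathcal E=\{\max_jr(j)\le R\}$ has probability at
least $1-1/n$, and
\begin{align}
\E\Big[\one_{\mathcal E}\,\frac1n\|\hat c-c\|_2^2\Big]
&\le C\sigma^2\,\frac{\rho\log(1/\rho)}{K},\label{eq:ratec}\\
\E\Big[\one_{\mathcal E}\,\frac1{nK}\sum_{k=1}^K\|\hat u^{(k)}-u^{(k)}\|_2^2\Big]
&\le C\sigma^2\rho\Big(1+\frac{\log(1/\rho)}K\Big).\label{eq:rateu}
\end{align}
Each run solves $O(n^2\log(2+A/\lambda))$ ridge regressions. If $\sigma=0$, then on
$\mathcal E$ any $\lambda>0$ gives all coefficients with error $O(n\lambda)$.
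\end{theorem}

The density $\rho$ may be a constant. The event $\mathcal E$ depends only on the
support, and the bounds contain no factor $\log n$. The rate \eqref{eq:rateu} is the one
familiar from well-conditioned multi-task regression \cite{Lou}.

\section{Examples and lower bounds}\label{sec:examples}

\subsection{RADWT pairs}

\begin{theorem}\label{th:radwt}
Two RADWTs satisfy (B1)--(B2) if all their knots are distinct and $s>1$ for at least one
of them.
\end{theorem}

The experiments of \cite{DD} use $(p,q,s)=(1,2,1)$ for $\Psi$ and $(8,9,3)$ for $\Phi$.
The knots are
\[
\pi2^{-\ell-1}\quad\text{for }\Psi,\qquad
\pi2^{3\ell+3}3^{-2\ell-2}\ \text{ and }\ \pi2^{3\ell+1}3^{-2\ell-1}\quad\text{for }\Phi .
\]
They are distinct, so all the results above hold for this pair, at any fixed depths.

This pair is far from incoherent. The first response of $\Psi$ equals one on the support
of the first response of $\Phi$, and their mean squares are $3/4$ and $2/9$. The two
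atoms at position zero thus have inner product at least $\sqrt{8/27}-o(1)>1/2$.

\subsection{Optimality and comparison with the group lasso}

The estimator of \cite{DD} is $\hat c_\lambda=\Psi\hat\alpha$, where
$(\hat\alpha,\hat\beta)$ minimizes
\[
\frac1{nK}\sum_k\|y^{(k)}-\Psi\alpha-\Phi\beta^{(k)}\|_2^2
+\lambda\Big(\|\alpha\|_1+\sqrt K\sum_j|\beta_j|\Big),\qquad
\beta_j=(\beta_j^{(1)},\dots,\beta_j^{(K)}).
\]
For $K=1$ this is the $\ell_1$ method of \cite{Sel}, with equal weights.

\begin{theorem}\label{th:lower}
Consider a pair as in Theorem \ref{th:radwt}, with $n$ an integer multiple of every grid
step.
\begin{itemize}
\item[(a)] For $\rho\le1/4$, no estimator improves on \eqref{eq:ratec} or on
\eqref{eq:rateu} by more than a constant factor, uniformly over the laws of $\theta$
that satisfy (H$_\rho$).
\item[(b)] For $C\le s_0\le n/C$ there is $(\alpha,\beta)$ with at most $s_0$ nonzero
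entries and $\|\Psi\alpha\|_2>e^{s_0/C}\|\Psi\alpha+\Phi\beta\|_2$. Thus the exponent in
Corollary \ref{cor} has the right order, also for the components.
\item[(c)] For every $\rho\in(0,1)$ and $K$ there is $\kappa_0=\kappa_0(\rho,K)>0$ such
that, for large $n$, some law satisfying (H$_\rho$) with coefficients bounded by $C$
gives
\[
\E\,\inf_{\lambda>0}\frac1n\|\hat c_\lambda-c\|_2^2\ge\kappa_0\qquad\text{when }\sigma=0 .
\]
Under this law the compatibility constant of \cite{DD} is zero whenever
$S\ne\emptyset$.
\end{itemize}
\end{theorem}

\section{Conclusions}

The low and high resonance components of the RADWT model are identifiable at linear
sparsity. For random supports they can be estimated in polynomial time at the minimax
rate, whereas the group lasso need not separate them at any positive density.

The results have three limits. The constants $\rho_0$ and $\rho_1$ are small and depend
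on the filters, including their depth, and the algorithm is not meant as a practical
replacement for the group lasso. We treat the exact responses \eqref{eq:radwt}, without
the rounding of band edges made in software. For worst-case supports the running time
is exponential in the cluster radius, as is the noise amplification. The sharp density
threshold, and polynomial-time exact recovery for all supports of linear size, remain
open.

\section*{Appendix}

We write $\hat f(\omega)=\int f(t)e^{-\ii\omega t}dt$ and call the support of $\hat f$
the spectrum of $f$. The Hardy space $H^2$ consists of the functions in $L^2(\R)$ with
spectrum in $[0,\infty)$. The product of two such functions has integral zero. We first
fix some objects that depend only on the filters.

Let $\kappa$ be the standard Gaussian density, and define $\psi_{am}$ by
$\hat\psi_{am}=\hat\kappa\,h_{am}$. Shifting the contour of integration gives
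\begin{equation}\label{eq:decay}
|\psi_{am}(t)|\le Ce^{-b|t|}.
\end{equation}
Let $\omega_a$ be the midpoint of $I_a$, and choose $\gamma\in(0,1)$ so that every cell
has length at least $4\gamma$. By dilating a bump function, choose $\Omega_0$ and
$\xi\in C_c^\infty(-\Omega_0,\Omega_0)$ such that $Q=\hat\xi$ satisfies
\begin{equation}\label{eq:Q}
Q(0)=1,\qquad 2\sum_{k\ge1}\sup_{|t|\ge k}|Q(t)|\le\tfrac14 .
\end{equation}
By (B2), some $M\times M$ minor of $\mathbf H$ has only countably many zeros. So there
is $y\in(0,\min(b,\gamma)/8)$ such that $\mathbf H(\omega+\ii y)$ has rank $M$ for all
real $\omega$. Its pseudo-inverse gives functions
$v_{am}\in C_c^\infty(-\Omega_0,\Omega_0)$ with
$\sum_av_{am}(\omega)\hat\psi_{am'}(\omega+\ii y)=\xi(\omega)\one\{m=m'\}$. The Schwartz
functions $\chi_{am}=\hat v_{am}$ have spectrum in $(-\Omega_0,\Omega_0)$, and
\begin{equation}\label{eq:dual}
\sum_a\int e^{yt}\psi_{am'}(t)\,\chi_{am}(t+x)\,dt=Q(x)\,\one\{m=m'\}.
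\end{equation}
Finally, put $\Omega=\Omega_0+\pi+1$.

The first proposition builds a function of small exponential type in the upper
half-plane whose instantaneous frequency is large on a prescribed sparse set. Until the
large parameter $L$ is fixed, the constants $C$ do not depend on it.

\begin{proposition}\label{p:weight}
For every large $L$ there is $\rho_0>0$ with the following property. Let $r\ge12L$ and
$N=\lfloor r/(4L)\rfloor$. Let $(\tau_l)_{l\in\mathcal S}$ be at most $2\rho_0r$ points
of $(-r,r)$, with at most $M$ in each half-open unit interval. Then there is a function
$U$, holomorphic in a neighbourhood of $\{\im z\ge0\}$, with $U=We^{-\ii\vartheta}$ on
$\R$, $W>0$ and $W(0)=1$, such that for all $t\in\R$ and $l\in\mathcal S$:
\begin{itemize}
\item[(i)] $|U(z)|\le C_U\,e^{2\gamma\im z}(1+|z|)^{-2}$ for $\im z\ge0$, with some
finite $C_U$;
\item[(ii)] $\gamma/2\le\vartheta'\le\Omega+2\gamma$, $\ |\vartheta''|\le C/L$, and
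$\vartheta'(\tau_l)\ge\Omega$;
\item[(iii)] $|(\log W)'|\le b/2$ and $|(\log W)'(t)-y|\le C(1+|t-\tau_l|)/L$;
\item[(iv)] $W(t)\le e^{N/20}$ if $|t|\le r$, and $W(t)\le e^{-N}(r/|t|)^N$ if $|t|\ge r$.
\end{itemize}
\end{proposition}

\begin{proof}
Define
\[
\varphi(z)=\sum_{l\in\mathcal S}\frac{\ii L^2}{z-\tau_l+\ii L},\qquad
\Lambda(w)=\ii yw-\frac y2\log\big(1-(1-e^{-2\Omega/y})w\big),\qquad
F=\Lambda\Big(\frac \varphi{1+\varphi}\Big).
\]
For $\im z\ge0$ we have $\re \varphi\ge0$, so $\varphi/(1+\varphi)$ lies in the disc
$|w-\frac12|\le\frac12$. The function $\Lambda$ is holomorphic near this disc, with
$\Lambda(0)=0$ and $\Lambda(1)=\Omega+\ii y$. On the disc,
$-y/2\le\re\Lambda\le\Omega+y/2$ and $|\im\Lambda|\le2y$. On the real line,
\[
\re \varphi(t)=\sum_{l}\frac{L^3}{(t-\tau_l)^2+L^2},\qquad
|\varphi'(t)|\le\frac{\re \varphi(t)}L,\qquad\re \varphi(\tau_l)\ge L .
\]
It follows that $|F|\le C\min(1,|\varphi|)$ in the half-plane, and that
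\begin{equation}\label{eq:F}
|F'(t)|\le C/L\quad(t\in\R),\qquad|F(\tau_l)-\Omega-\ii y|\le C/L .
\end{equation}
A residue computation gives
\[
\int_\R|\varphi|^2=\sum_{l,l'}\frac{4\pi L^5}{(\tau_l-\tau_{l'})^2+4L^2}
\le CL^4|\mathcal S| .
\]
Also $|\varphi(z)|\le2L^2|\mathcal S|/|z|$ if $|z|\ge2r$ and $\im z\ge0$. Using the
Cauchy--Schwarz inequality on $[-2r,2r]$ and $N\ge r/(8L)$, we get for real $t$
\begin{equation}\label{eq:intF}
\Big|\int_0^tF\Big|\le CL^2\Big(\sqrt{|\mathcal S|r}+|\mathcal S|\log_+\frac{|t|}r\Big)
\le\frac N{20}\Big(1+\log_+\frac{|t|}r\Big),
\end{equation}
provided that $\rho_0$ is small in terms of $L$. Integration along rays gives
$|\int_0^zF|\le Cr+\frac N{20}\log_+(|z|/r)$ in the half-plane.

The function
\[
P(z)=\frac{\cosh1-\cos z}{(\cosh1-1)(1+z^2)}
\]
is entire, with $|P(z)|\le Ce^{|\im z|}/(1+|z|^2)$ and $P(0)=1$. For real $x$ it
satisfies $0<P(x)\le\min(1,5/(1+x^2))$ and $|P'(x)|\le2P(x)$. Put $B(z)=P(z/(LN))^N$. On
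the real line $0<B\le1$ and $|B'/B|\le2/L$, and $B(t)\le3^{-N}(r/|t|)^{2N}$ for
$|t|\ge r$. Now set
\[
U(z)=B(z)\exp\Big(-\ii\gamma z-\ii\int_0^zF\Big).
\]
Then $\vartheta'=\gamma+\re F$ and $(\log W)'=B'/B+\im F$. For large $L$, the bounds on
$\Lambda$ and \eqref{eq:F} give (ii) and (iii). Property (i) holds when $1/L\le\gamma$.
Property (iv) follows from \eqref{eq:intF}, because $\log3>1+1/20$.
\end{proof}

The second proposition says that multiplication by $W$ widens a spectral gap near the
points $\tau_l$, from $(-2\gamma,2\gamma)$ to $(-\Omega,\Omega)$.

\begin{proposition}\label{p:gap}
Let $W$ be as above, with $L$ large. Let $g(t)=\sum_\omega c_\omega e^{\ii\omega t}$,
where $\sum|c_\omega|<\infty$ and all frequencies satisfy $|\omega|\ge2\gamma$. If
$\chi$ is a Schwartz function with spectrum in $(-\Omega,\Omega)$, then
\[
\sum_{l\in\mathcal S}\Big|\int W(t)g(t)\chi(t-\tau_l)\,dt\Big|^2
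\le\frac{C_\chi}{L^2}\,\|Wg\|_{L^2}^2 .
\]
\end{proposition}

\begin{proof}
Split $g=g_++g_-$ according to the sign of the frequency. Both $g_+$ and
$\overline{g_-}$ extend holomorphically to the upper half-plane, where they are
$O(e^{-2\gamma\im z})$. By (i), the functions $X_+=Ug_+$ and $X_-=U\overline{g_-}$
belong to $H^2$. Moreover,
\[
Wg=e^{\ii\vartheta}X_++\overline{e^{\ii\vartheta}X_-},\qquad
\|Wg\|^2=\|X_+\|^2+\|X_-\|^2+2\re\int e^{2\ii\vartheta}X_+X_- .
\]
Fix a Schwartz function $\kappa_1$ with compact spectrum in $(0,\infty)$ and
$\hat\kappa_1=1$ on $[\gamma,2\Omega+4\gamma]$. By (ii) and Taylor's formula,
\[
(\kappa_1*e^{2\ii\vartheta})(t)=e^{2\ii\vartheta(t)}\hat\kappa_1(2\vartheta'(t))+O(1/L)
=e^{2\ii\vartheta(t)}+O(1/L).
\]
The integrable function $X_+X_-$ has spectrum in $[0,\infty)$, so
$\int(\kappa_1*e^{2\ii\vartheta})X_+X_-=0$. The cross term is therefore at most
$(C/L)\|X_+\|\|X_-\|$ in absolute value. For large $L$ this gives
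\begin{equation}\label{eq:angle}
\|X_+\|^2+\|X_-\|^2\le2\|Wg\|^2 .
\end{equation}

Fix $l\in\mathcal S$. Since $\vartheta'(\tau_l)\ge\Omega$, the function
$e^{\ii\vartheta'(\tau_l)t}\chi(t-\tau_l)$ belongs to $H^2$, so its product with $X_+$
has integral zero. The same holds with $\overline\chi$ and $X_-$. Replacing $\vartheta$
by its tangent line at $\tau_l$ thus yields
\[
\Big|\int Wg\,\chi(t-\tau_l)\,dt\Big|
\le\frac CL\int(|X_+|+|X_-|)\,(t-\tau_l)^2|\chi(t-\tau_l)|\,dt .
\]
Schur's test and \eqref{eq:angle} complete the proof.
\end{proof}

\noindent{\bf Proof of Theorem \ref{th:up}.}
Summing over columns reduces the claim to $K=1$. We may assume that $\delta_j\ne0$.
Extend the atoms, the coefficients and $D\delta$ periodically to the real line, and
define
\[
f(t)=\sum_{t'\in\Z}(D\delta)_{t'}\,\kappa(t-t'),\qquad
f_a(t)=\sum_l\nu_l\delta_l\,\psi_{a,m_l}(t-\tau_l).
\]
These functions are $n$-periodic, with absolutely convergent Fourier series. At a
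frequency $\omega\in I_a\cap\frac{2\pi}n\Z$, formula \eqref{eq:atom} shows that both
have Fourier coefficient
\[
n^{-1}\hat\kappa(\omega)\sum_{l=1}^d\nu_l\delta_lh_{m_l}(\omega)e^{-\ii\omega\tau_l}.
\]
Hence $g_a=e^{-\ii\omega_at}(f_a-f)$ has no frequency in $(-2\gamma,2\gamma)$.

Translate the origin to $\tau_j$. Let $\mathcal S=\{l:\delta_l\ne0,\ |\tau_l|<r\}$, and
let $W$ be given by Proposition \ref{p:weight}. Put $z_l=W(\tau_l)\nu_l\delta_l$ for all
atoms of the periodic extension. By (iv), $z\in\ell^2$. We estimate in two ways the
numbers
\[
T_l=\sum_a\int W(t)f_a(t)\,\chi_{a,m_l}(t-\tau_l)\,dt,\qquad l\in\mathcal S .
\]

First, expand $f_a$:
\[
T_l=\sum_{l'}z_{l'}\sum_a\int\frac{W(t)}{W(\tau_{l'})}\,
\psi_{a,m_{l'}}(t-\tau_{l'})\,\chi_{a,m_l}(t-\tau_l)\,dt .
\]
With $x=t-\tau_{l'}$, property (iii) gives
\[
\Big|\frac{W(t)}{W(\tau_{l'})}-e^{yx}\Big|
\le\frac CL\,e^{b|x|/2}\,|x|\,(1+|t-\tau_l|+|x|).
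\]
By \eqref{eq:decay}, replacing the ratio by $e^{yx}$ changes the coefficient of $z_{l'}$
by at most $CL^{-1}(1+|\tau_l-\tau_{l'}|)^{-2}$. After this replacement, \eqref{eq:dual}
turns the sum into $\sum_{l':\,m_{l'}=m_l}Q(\tau_{l'}-\tau_l)z_{l'}$. Positions in one
band are $1$-separated, so \eqref{eq:Q} and Schur's test give
\begin{equation}\label{eq:T1}
\|T-z_{\mathcal S}\|_2\le\Big(\frac14+\frac CL\Big)\|z\|_2 .
\end{equation}

Second, write $f_a=f+e^{\ii\omega_at}g_a$. The functions $e^{\ii\omega_at}\chi_{am}(t)$
have spectrum in $(-\Omega,\Omega)$, so Proposition \ref{p:gap} applies to them. By
(iii) and \eqref{eq:decay} we have $\|Wf_a\|\le C\|z\|_2$, and hence
$\|Wg_a\|\le C\|z\|_2+\|Wf\|$. Therefore
\begin{equation}\label{eq:T2}
\|T\|_2\le C\|Wf\|+\frac CL\|z\|_2 .
\end{equation}

Now fix $L$ so large that \eqref{eq:T1} and \eqref{eq:T2} imply
$\|z_{\mathcal S}\|_2\le\frac12\|z\|_2+C\|Wf\|$. This also fixes $\rho_0$. Outside
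$\mathcal S$, the vector $z$ is supported on atoms with $|\tau_l|\ge r$. Since
$z_j=\nu_j\delta_j$ and $\log W$ is Lipschitz, we obtain
\[
|\delta_j|^2\le C\sum_tW(t)^2|(D\delta)_t|^2
+C\sum_{|\tau_l|\ge r}W(\tau_l)^2|\delta_l|^2 .
\]
Here $t$ runs over all translated sample points. By (iv),
$W(t)^2\le Cr^6e^{N/10}(1+|t|)^{-6}$ everywhere, and
$W(t)^2\le Cr^6e^{-2N}(1+|t|)^{-6}$ for $|t|\ge r$. Summing over periods replaces
$1+|t|$ by $\br t$, at the cost of a constant. Since $r/(8L)\le N\le r/(4L)$, we get
\eqref{eq:up} with $c_0=1/(8L)$ and $r_0$ large. \qed

\medskip\noindent{\bf Proof of Theorem \ref{th:oracle}.}
Define
\[
\Gamma_j=\max\Big\{\max_l\frac{e^{r(l)-r_0}}{\br{\tau_l-\tau_j}^2},\
\max_t\frac{|E_t|^2}{\lambda^2\br{t-\tau_j}^2}\Big\}\ge1 .
\]
Since $\br{t+t'}\le\br t\br{t'}$, we have $\Gamma_l\le\Gamma_j\br{\tau_l-\tau_j}^2$. We
show by downward induction on $i$ that, for all $j$,
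\begin{equation}\label{eq:ind}
|\theta_j^{(i)}-\theta_j|\le
\begin{cases}\eta_i&\text{if }\Gamma_j\le e^i,\\
10\eta_0\Gamma_j&\text{if }\Gamma_j>e^i.\end{cases}
\end{equation}
At $i=i_0$ the error is at most $A\le\eta_{i_0}$, so \eqref{eq:ind} holds.

Let $i<i_0$ and $\Gamma_j\le e^i$, and put $r=\min(r_0+i,R)$. Then $r(j)\le r$, so
$\theta$ is feasible in \eqref{eq:fit}. Let $x$ be the minimizer. We have
$N_{j,r}(x-\theta)\le2\rho_0r$. Theorem \ref{th:up}, the triangle inequality for
$\mathcal Q_{j,r}^{1/2}$ and the optimality of $x$ give
\[
|x_j-\theta_j|^2\le\mathcal Q_{j,r}(D(x-\theta),x-\theta)
\le4\,\mathcal Q_{j,r}(E,\theta-\theta^{(i+1)}).
\]
By definition, $|E_t|^2\le e^i\lambda^2\br{t-\tau_j}^2$. By induction,
$|\theta_l^{(i+1)}-\theta_l|\le10e\,\eta_i\br{\tau_l-\tau_j}^2$. Using
$\sum_t\br{t-\tau_j}^{-4}\le3$ and $\sum_l\br{\tau_l-\tau_j}^{-2}\le4M$, we get
\[
|x_j-\theta_j|^2\le12e^{r_0+2i}\lambda^2+16M(10e)^2e^{-c_0r_0}\eta_i^2\le\eta_i^2 .
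\]
The previous estimate of $\theta_j$ has error at most $e\eta_i$. It is thus within
$4\eta_i$ of $x_j$, and the fit is accepted.

If $\Gamma_j>e^i$, put $i'=\min(i_0,\lceil\log\Gamma_j\rceil)>i$. The error at step $i'$
is at most $\eta_{i'}\le e\eta_0\Gamma_j$. The later moves total at most
$4\eta_{i'}/(e-1)$. Since $e(1+4/(e-1))<10$, this proves \eqref{eq:ind}.

After thresholding, $|\hat\theta_j-\theta_j|\le11\eta_0\Gamma_j$ for all $j$, which
gives the claim for $E=0$. Moreover, $\hat\theta_j=0$ if $j\notin S$ and $\Gamma_j=1$.
Hence
\[
\sum_j|\hat\theta_j-\theta_j|^2\le C\lambda^2\Big(|S|+\sum_{j:\,\Gamma_j>1}\Gamma_j^2\Big).
\]
When $\Gamma_j>1$, the maximum defining it is attained at some $l$ with $r(l)>r_0$ or at
some $t$ with $|E_t|>\lambda$. Bound its square by the sum of the squares of all such
terms, and sum over $j$. \qed

\medskip\noindent{\bf Proof of Theorem \ref{th:rates}.}
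A union bound over the subsets of the at most $2Mr$ nearby atoms gives
\[
\PP(N_{j,r}(\theta)>\rho_0r)\le\varkappa^r,\qquad\varkappa=4^M\rho^{\rho_0}.
\]
Choose $\rho_1$ so that $e^2\varkappa\le\rho^{\rho_0/2}\le1/2$ for $\rho\le\rho_1$. If
$r(j)=r+1>r_0$, then $N_{j,r}(\theta)>\rho_0r$. Since $\rho_0r_0\ge2$,
\[
\E\big[e^{2r(j)}\one\{r(j)>r_0\}\big]\le e^2\sum_{r\ge r_0}(e^2\varkappa)^r\le2e^2\rho,
\qquad\PP(\mathcal E^c)\le2Mn\,e^{-2R}\le\frac1n .
\]
Also $\E|S|\le Mn\rho$. For the run on $Y$, Gaussian concentration gives
$\PP(|E_t|>\lambda+\sigma x)\le\rho^2e^{-x^2/2}$ for $x\ge0$. Hence
$\E[|E_t|^4\one\{|E_t|>\lambda\}]\le C\lambda^4\rho^2$, and Theorem \ref{th:oracle}
yields
\[
\E\Big[\one_{\mathcal E}\sum_j|\hat\theta_j-\theta_j|^2\Big]\le Cn\rho\lambda^2 .
\]
Since $\|D\|_{\rm op}\le C$, this proves \eqref{eq:rateu}. The vector $\bar y$ follows
the one-channel model with noise variance $\sigma^2/K$, with the same $\alpha$ and with
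support contained in $S$. The same argument gives \eqref{eq:ratec}. The remaining claims
follow from $e^R=O(n)$. \qed

\medskip\noindent{\bf Proof of Theorem \ref{th:radwt}.}
Let the knots of both transforms define the cells. The functions $\zeta$ and $\zeta_c$
are bounded and holomorphic in $|\im x|\le1$, so (B1) holds.

Suppose that (B2) fails. By Cramer's rule there are holomorphic functions $d_m$, not all
zero, with $\sum_mh_{am}d_m\equiv0$ for every cell $a$. Write this sum as
$\Sigma_a+\Sigma'_a$, where $\Sigma_a$ collects the bands of a transform with $s>1$ and
$\Sigma'_a$ those of the other. Two adjacent cells are separated by a knot of only one
transform. The partial sum of the other transform is the same on both cells, and
therefore both partial sums are. So $\Sigma_a=\Sigma$ does not depend on $a$.

Let $d_0$ correspond to the response $G_0$ of the first transform. By \eqref{eq:radwt},
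$\Sigma=G_0d_0+H_0\Xi_a$, where $G_0$ and $H_0$ stand for their analytic pieces on
$I_a$, and $\Xi_a$ changes only at knots with $\ell\ge1$. Above $\omega_+$ this reads
$\Sigma=d_0$. On the two cells adjacent to $\omega_->0$, the function $\Xi_a=\Xi$ is the
same. There we find
\[
\Sigma=\zeta_c(x)\Sigma+\zeta(x)\,\Xi\qquad\text{and}\qquad\Sigma=\Xi,
\]
with $x$ as in Section \ref{sec:model}. Thus $(1-\zeta-\zeta_c)\Sigma\equiv0$. Since
$\zeta+\zeta_c=\sqrt2$ at $x=\pi/2$, we get $\Sigma\equiv0$. Both partial sums therefore
vanish for every cell.

For either transform and $0\le\ell\le J$, consider the cell whose upper endpoint is
$\pi(p/q)^\ell$. On it the $\ell$-th response in \eqref{eq:radwt} is nonzero and all
later ones vanish. Induction on $\ell$ shows that every $d_m$ is zero, a contradiction.
\qed

\medskip\noindent{\bf Proof of Theorem \ref{th:lower}.}
(a) In either frame take a band other than the first. Its response, extended evenly, is
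$C^1$, piecewise smooth and compactly supported in $(-\pi,\pi)$. By Poisson summation
its atoms satisfy $|D_j^{\top}D_l|\le C\br{\tau_j-\tau_l}^{-2}$. We can thus choose at
least $n/C$ of them, at mutual distances at least $4/\rho_0$, whose Gram matrix has
eigenvalues in $[1/2,3/2]$. Give these atoms independent coefficients, each nonzero with
probability $\rho$, and set all other coefficients to zero. Then $\mathcal E$ always
holds. Projecting any estimate of the component on these atoms gives a coefficient
estimate with at most twice its squared error. Revealing all other coefficients reduces
the estimation of each one to a normal mean problem.

In unit noise, consider a mean equal to $\mu=\sqrt{\log(1/\rho)}$ with probability
$\rho$ and to zero otherwise. If the observation is at most $\mu$, the posterior odds of
$\mu$ are at most $\sqrt\rho/(1-\rho)\le1$. So the Bayes risk is at least $\rho\mu^2/8$.
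For $\alpha$ the noise variance is $\sigma^2/K$, which gives the bound matching
\eqref{eq:ratec}. For $\beta$, the same prior in one channel gives the second term of
\eqref{eq:rateu}. Active rows with independent entries $\pm\sigma$ give the first.

(b) For an integer $N\ge2$, let $v:\R\to[0,1]$ be supported in a fixed compact
subinterval of one cell, equal to one on a fixed smaller interval, and such that
$|v^{(i)}|\le(CN)^i$ for $i\le N$. This is the usual Ehrenpreis cutoff, obtained by
convolving an indicator with $N$ uniform densities of width $1/(CN)$. Let $w_\tau$ be
the vector \eqref{eq:atom} with response $v$, position $\tau$ and factor $\nu=1$. Then
$1/C\le\|w_\tau\|_2\le1$.

Cauchy's estimates give $|(vh_m)^{(N)}|\le(CN)^N$, and the same bound holds for $v^2$.
By Poisson summation and $N$ integrations by parts, $|w_\tau^\top D_j|$ is at most the
sum of $C(CN/|x|)^N$ over $x\in\tau_j-\tau+n\Z$. Hence there is an integer $r_N$ of order
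$N$ such that
\begin{equation}\label{eq:tail}
\sum_{j:\ \operatorname{dist}(\tau_j,\tau)\ge r_N}|w_\tau^\top D_j|\le Ce^{-N}.
\end{equation}
The same bound holds for the sum of $|w_\tau^\top w_{\tau'}|$ over a $1$-separated set of
$\tau'$ at distance at least $r_N$ from $\tau$.

Each transform reconstructs perfectly \cite{BS}. Thus
$w_\tau=\Psi\alpha_\tau=\Phi\beta_\tau$, where the coefficients are bounded multiples of
the inner products $w_\tau^\top D_j$. Split each coefficient vector into a near part, at
distance less than $r_N$ from $\tau$, and a far part. By \eqref{eq:tail} the far parts
have $\ell_1$ norm at most $Ce^{-N}$. The pair
$(\alpha_\tau^{\rm near},-\beta_\tau^{\rm near})$ has at most $2Mr_N$ nonzero entries.
Its signal has norm at most $Ce^{-N}$, while
$\|\Psi\alpha_\tau^{\rm near}\|_2\ge1/C$ for large $N$. Taking $N$ proportional to $s_0$
proves (b).

(c) Take $\lfloor n/(4r_N)\rfloor$ points at mutual distances at least $4r_N$. Keep each
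independently with probability $\rho^{2Mr_N}$, and call the resulting set $\mathcal T$.
Below, the omission of the subscript $\tau$ denotes the sum over $\tau\in\mathcal T$.
Let the true coefficients be $\alpha^{\rm near}$ and, in every channel,
$-\beta^{\rm near}$. They are bounded by $C$, and (H$_\rho$) holds. The noiseless data
can also be written as
\[
y^{(k)}=-\Psi\alpha^{\rm far}+\Phi\beta^{\rm far}.
\]
Comparing the group lasso objective with its value at this exact representation gives
\[
\|\hat\alpha\|_1\le\|\alpha^{\rm far}\|_1+K\|\beta^{\rm far}\|_1\le CKe^{-N}|\mathcal T|
\qquad\text{for every }\lambda>0 .
\]
For large $N$, \eqref{eq:tail} and its analogue show that
$w=\sum_{\tau\in\mathcal T}w_\tau$ satisfies $\|w\|_2^2\ge|\mathcal T|/C$ and
$\|\Psi^\top w\|_\infty\le C$. Since $c=w-\Psi\alpha^{\rm far}$,
\[
(c-\hat c_\lambda)^\top w\ge\|w\|_2^2-CKe^{-N}|\mathcal T|\ge\tfrac12\|w\|_2^2 ,
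\]
once $N$ is fixed large enough in terms of $K$. Hence
$\|\hat c_\lambda-c\|_2^2\ge|\mathcal T|/C$, and $\E|\mathcal T|$ is proportional to $n$.

Finally, the vector made of $\alpha^{\rm near}+\alpha^{\rm far}$ and, in every channel,
$-\beta^{\rm near}-\beta^{\rm far}$ lies in the kernel of the design. Its penalty norm
is at most $CKe^{-N}|\mathcal T|$ outside $S$, and at least $|\mathcal T|/C$ on $S$. It
thus belongs to the cone of the compatibility condition, and the compatibility constant
is zero. \qed

\begin{thebibliography}{99}
\bibitem{BS} I. Bayram and I. W. Selesnick. Frequency-domain design of overcomplete
rational-dilation wavelet transforms. \emph{IEEE Trans. Signal Process.} 57 (2009),
2957--2972.
\bibitem{BM} A. Beurling and P. Malliavin. On Fourier transforms of measures with
compact support. \emph{Acta Math.} 107 (1962), 291--309.
\bibitem{BD} J. Bourgain and S. Dyatlov. Spectral gaps without the pressure condition.
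\emph{Ann. of Math.} 187 (2018), 825--867.
\bibitem{CT} S. Chr\'etien and H. Tyagi. Multi-kernel unmixing and super-resolution
using the Modified Matrix Pencil method. arXiv:1807.02862.
\bibitem{DHL} A. S. Dalalyan, M. Hebiri and J. Lederer. On the prediction performance of
the Lasso. \emph{Bernoulli} 23 (2017), 552--581.
\bibitem{DD} D. De Canditiis and I. De Feis. Simultaneous nonparametric regression in
RADWT dictionaries. arXiv:1902.03095.
\bibitem{Don} D. L. Donoho. Superresolution via sparsity constraints. \emph{SIAM J.
Math. Anal.} 23 (1992), 1309--1331.
\bibitem{DE} D. L. Donoho and M. Elad. Optimally sparse representation in general
(nonorthogonal) dictionaries via $\ell^1$ minimization. \emph{Proc. Natl. Acad. Sci.
USA} 100 (2003), 2197--2202.
\bibitem{DK} D. L. Donoho and G. Kutyniok. Microlocal analysis of the geometric
separation problem. \emph{Comm. Pure Appl. Math.} 66 (2013), 1--47.
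\bibitem{HJ} V. Havin and B. J\"oricke. \emph{The Uncertainty Principle in Harmonic
Analysis}. Springer, 1994.
\bibitem{HS} H. Helson and D. Sarason. Past and future. \emph{Math. Scand.} 21 (1967),
5--16.
\bibitem{KDB} P. Kuppinger, G. Durisi and H. B\"olcskei. Uncertainty relations and
sparse signal recovery for pairs of general signal sets. arXiv:1102.0522.
\bibitem{Laj} T. Lajnef et al. Sleep spindle and K-complex detection using tunable
Q-factor wavelet transform and morphological component analysis. \emph{Front. Hum.
Neurosci.} 9 (2015), 414.
\bibitem{Lep} O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise.
\emph{Theory Probab. Appl.} 35 (1991), 454--466.
\bibitem{LC} Y. Li and Y. Chi. Stable separation and super-resolution of mixture models.
arXiv:1506.07347.
\bibitem{Lou} K. Lounici, M. Pontil, S. van de Geer and A. B. Tsybakov. Oracle
inequalities and optimal inference under group sparsity. \emph{Ann. Statist.} 39 (2011),
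2164--2204.
\bibitem{Naz} F. L. Nazarov. Local estimates for exponential polynomials and their
applications to inequalities of the uncertainty principle type. \emph{St. Petersburg
Math. J.} 5 (1994), 663--717.
\bibitem{PSE} V. Papyan, J. Sulam and M. Elad. Working locally thinking globally:
theoretical guarantees for convolutional sparse coding. arXiv:1707.06066.
\bibitem{Sch} K. Schnass. Conditioning of incoherent sub-dictionaries sampled from a
coherent dictionary. arXiv:2606.24323.
\bibitem{Sel} I. W. Selesnick. Resonance-based signal decomposition: a new
sparsity-enabled signal analysis method. \emph{Signal Process.} 91 (2011), 2793--2809.
\bibitem{Sto} D. Stotz, E. Riegler, E. Agustsson and H. B\"olcskei. Almost lossless
analog signal separation and probabilistic uncertainty relations. arXiv:1512.01017.
\bibitem{Tro} J. A. Tropp. On the conditioning of random subdictionaries. \emph{Appl.
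Comput. Harmon. Anal.} 25 (2008), 1--24.
\end{thebibliography}

\end{document}
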